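\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Space Bounds for Itemset Frequency Indicator Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An indicator sketch summarizes a database on $d$ items so that the
$k$-itemsets of frequency at least $\eps$ can be told apart from those of
frequency at most $\theta\eps$. Price~\cite{Pri14} proved that this takes
$\Omega(\frac d\eps\log(\eps d))$ bits for $k=2$ and $\theta=1/2$, by an
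argument that applies even to $\theta=0$.

We find the leading constant for $\theta=o(1)$: as $\eps\to0$ and
$\eps d\to\infty$, the optimal sketch for pairs has
$(\frac1e+o(1))\frac d\eps\log_2(\eps d)$ bits. We also prove a tight bound for
$k$-itemsets in databases with at most $s$ items per row, over a wide range of
parameters. For short rows or long itemsets, it is exact to within a factor
$1+o(1)$ when $\theta=o(1)$, and to within a factor $3.6$ when $\theta=1/2$.
\end{abstract}

\section{Introduction}

A \emph{database} is a nonempty finite list of rows, each a subset of $[d]$.
We study how many bits it takes to remember which sets of items occur
together often.

\begin{definition}[Frequency]
The frequency $f_T$ of an itemset $T\subseteq[d]$ is the probability that a
uniformly random row contains $T$.
\end{definition}

\begin{definition}[Indicator sketch]
Let $0\le\theta<1$. An indicator sketch consists of a randomized encoder,
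which maps a database to a bit string of fixed length, and a deterministic
decoder, which maps that string and a $k$-itemset to YES or NO. A string is
\emph{correct} if it yields YES for all $T$ with $f_T\ge\eps$ and NO for all
$T$ with $f_T\le\theta\eps$. The encoder must produce a correct string with
probability at least $3/4$. We write $\Sp$ for the least length that suffices
for all databases with at most $s$ items in each row.
\end{definition}

The problem in~\cite{Pri14,LMTU16} has $\theta=1/2$ and $s=d$. Decreasing
$\theta$ or $s$ makes the problem easier, and so makes a lower bound stronger.
For fixed $\theta$, the standard sketches are:
\begin{itemize}
\item a table of all $\binom dk$ answers;
\item a random sample of $O(\frac1\eps\log\binom dk)$ rows.
\end{itemize}
Price proved that $\Sp=\Omega(\frac d\eps\log(\eps d))$ for $k=2$, $s=d$ and
$1/d\le\eps\le1/8$. His proof gives the leading constant $1/16$, and it uses
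rows with $\Theta(d)$ items. We improve the theorem in both respects.

Our constants are expressed through
\[
I(x)=1-x+x\ln x\qquad\text{and}\qquad\tau=\frac{1-\theta}{\ln(1/\theta)},
\]
with $I(0)=1$, and $\tau=0$ when $\theta=0$.

\begin{theorem}\label{thm:pairs}
Let $k=2$, $s=d$, $\eps\to0$ and $\eps d\to\infty$. If $\theta=o(1)$, then
\[
\Sp=\Big(\frac1e+o(1)\Big)\frac d\eps\log(\eps d).
\]
For each fixed $\theta$, the ratio of $\Sp$ to $\frac d\eps\log(\eps d)$ lies
between $\frac1e-o(1)$ and $\frac1{eI(\tau)}+o(1)$. For $\theta=1/2$ it
eventually lies between $1.49$ and $8.55$.
\end{theorem}

The upper bound uses a new sketch. Sampling whole rows and listing the
sample's mistakes (Lemma~\ref{l:sample}) gives a bound that is larger by the
factor $e\ln2\approx1.88$.

For general $k$ and $s$, define
\[
\ell=\ln\frac{ed}s,\qquad
B=\ln\sum_{i\le s}\binom di=\Theta(s\ell),\qquad
M=\min\Big\{\binom dk,\ \frac1\eps\binom sk\Big\},\qquad
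\Lambda=\frac{\eps M}B .
\]
Here $B$ is the largest possible entropy of a row, and $M$ bounds the number
of frequent $k$-itemsets.

\begin{theorem}\label{thm:general}
Let $2\le k\le s\le d$, and suppose that
\begin{equation}\label{e:hyp}
\eps\to0,\qquad \eps d\le s,\qquad \frac{\ln\Lambda}{k\ln(2\ell)}\to+\infty.
\end{equation}
Then $\Sp=\Theta(\frac B\eps\log\Lambda)$ for each fixed $\theta$. If in
addition $s=o(d)$ or $\ln\Lambda=\omega(\ln d)$, then
\[
\frac{1-o(1)}{I(\theta)}\cdot\frac B\eps\log\Lambda\ \le\ \Sp\ \le\
\frac{1+o(1)}{I(\tau)}\cdot\frac B\eps\log\Lambda
\]
for each fixed $\theta$, and $\Sp=(1+o(1))\frac B\eps\log\Lambda$ for
$\theta=o(1)$.
\end{theorem}

At $\theta=1/2$ the two constants are $6.51\ldots$ and $23.23\ldots$, and
their ratio is at most $4$ for every $\theta$. The condition $\eps d\le s$ is
natural, because at most $s/\eps$ items can belong to a frequent itemset. The
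last condition in~\eqref{e:hyp} excludes the range in which there are hardly
more than $B/\eps$ possible frequent itemsets. Here are two consequences.
\begin{itemize}
\item \emph{Short rows.} Fix $k$ and $\theta$, and let $s=d^{a}$ and
$\eps=d^{-b}$ for constants $0<a<1$ and $1-a\le b<k-a$. Then
$\Sp=\Theta(\frac s\eps\log^2d)$. Price's theorem, applied to $s$ of the items,
gives at most one of these two logarithms.
\item \emph{Long itemsets.} Let $s=d$, $k\to\infty$, $k=o(d)$ and
$\binom dk^{-0.99}\le\eps=o(1)$. For $\theta=o(1)$, the optimal sketch has
$(1+o(1))\frac d\eps\ln\big(\eps\binom dk\big)$ bits.
\end{itemize}

We do not determine the exact constant for fixed $\theta>0$, which includes
$\theta=1/2$. It also remains open for fixed $k\ge3$ with $s=d$. The sketch
in Theorem~\ref{thm:pairs} uses a codebook of exponential size, and it would
be good to have an efficient version.

Besides~\cite{Pri14}, the closest work is that of Liberty, Mitzenmacher,
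Thaler and Ullman~\cite{LMTU16}. For $s=d$, $k\ge3$ and
$1/\eps=O\big(\binom{d/3}{\lfloor(k-1)/2\rfloor}\big)$, they prove the lower
bound $\Omega(\frac1\eps kd\log(d/k))$. They also treat frequency estimation,
a special case of which is reproved in~\cite{CGK26}. None of these papers
determines a leading constant or the dependence on $s$. Row length has been
used to bound sample sizes from above~\cite{RU14}, and~\cite{PSW14} studies a
related model in which each column is summarized separately.

We borrow several ideas. Hiding information in itemsets that never occur, and
reaching small $\eps$ by letting each row use one of many groups of items,
come from~\cite{Pri14}. Using part of a query to select rows comes
from~\cite{LMTU16}. Our hard rows are solutions to constraints derived from a
secret, as in satisfiability filters~\cite{WRM14}. The sketch for pairs
combines a container argument in the style of Kleitman and
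Winston~\cite{KW82}, the capacity of the Z-channel~\cite{Gol80}, and a
standard covering argument (compare~\cite{Lov75,HJMR10}).

\section{Notation}

We write $[d]=\{1,\dots,d\}$ and $\log=\log_2$. The relative entropy $\KL$ is
measured in nats, and for numbers $x,y$ we use $\KL(x\|y)$ for that of the
Bernoulli distributions with these means.

Limits are taken along a sequence of parameters. Each proof fixes a small
constant $\delta>0$, takes this limit, and only then lets $\delta\to0$.
Implicit constants may depend on $\theta$ and $\delta$, except in $O(\delta)$.
The claims for $\theta=o(1)$ follow from those for fixed $\theta$, since $\Sp$
is nondecreasing in $\theta$ and $I(\tau)\to1$ as $\theta\to0$. So $\theta$ is
fixed from now on.

We describe hard databases as distributions on rows. A distribution can be
approximated arbitrarily well by a database with the same support, which
preserves zero frequencies and strict inequalities.

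The factor $4$ claimed above follows from
\[
I(\tau)=\max_{0\le t\le1}\,(t\theta+1-t-\theta^t)\ \ge\
\tfrac12(1-\sqrt\theta)^2\ \ge\ \tfrac14I(\theta)\qquad(0<\theta<1).
\]
The maximum is attained at $\theta^t=\tau$. The last step holds because
$2(1-u)^2-I(u^2)$ vanishes at $u=1$ and has derivative $-4I(u)\le0$.

\section{Proof}

\subsection{The lower bound for pairs}

The case of pairs shows the idea behind both lower bounds: an item appears
exactly when few members of its secret set do.

\begin{lemma}\label{l:pairs}
Fix $x>0$ and an integer $j\ge0$, and let
$P_i=\Pr[\mathrm{Poisson}(x)\le i]$. Suppose that $j=0$ or
$P_{j-1}<\theta P_j$. Then in the setting of Theorem~\ref{thm:pairs},
$\Sp\ge(xP_j-o(1))\frac d\eps\log(\eps d)$.
\end{lemma}

\begin{proof}
Let $m=\lfloor d/\log(\eps d)\rfloor$ and
$D=\lfloor(1-\delta)xP_j/\eps\rfloor$. For each item $v>m$, choose any
$Z_v\subseteq[m]$ of size $D$. A random row contains each $u\le m$
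independently with probability $x/D$. It contains $v>m$ if and only if it
contains at most $j$ members of $Z_v$. For $u\in[m]\setminus Z_v$,
\[
f_{\{u,v\}}=\frac xD\Pr[\Bin(D,x/D)\le j]=\frac{(1+o(1))\eps}{1-\delta}>\eps .
\]
For $u\in Z_v$ the frequency is $\frac xD\Pr[\Bin(D-1,x/D)\le j-1]$. This is
zero if $j=0$. Otherwise it is $(P_{j-1}/P_j+o(1))\eps/(1-\delta)$, which is
less than $\theta\eps$ for small $\delta$. A correct string therefore
determines every $Z_v$, and
\[
\Sp\ge(d-m)\log\binom mD\ge(d-m)D\log\frac mD
=(1-\delta-o(1))\,xP_j\,\frac d\eps\log(\eps d).\qedhere
\]
\end{proof}

Taking $j=0$ and $x=1$ gives the constant $1/e$ for every $\theta$. For
$\theta=1/2$ take $j=3$ and $x=4.6$. Then $P_2/P_3=16.18/32.402\ldots<1/2$ and
$xP_3=1.498\ldots$. This proves the lower bounds in Theorem~\ref{thm:pairs}.

\subsection{The general lower bound}

\begin{lemma}\label{l:lower}
Assume~\eqref{e:hyp}, and that $s=o(d)$ or $\ln\Lambda=\omega(\ln d)$. Then
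$\Sp\ge\frac{1-o(1)}{I(\theta)}\cdot\frac B\eps\log\Lambda$.
\end{lemma}

We replace the item $u$ of Lemma~\ref{l:pairs} by an itemset called an
\emph{address}, and the item $v$ by an itemset called a \emph{symbol}. There
are enough addresses that each is worth about $\log\Lambda$ bits. The symbols
let a row spend almost all of its $B$ nats on respecting the secret sets.

\paragraph{Symbols.}
We use $g$ disjoint \emph{blocks} of $b$ items each. A symbol is an $h$-subset
of a block, so each block has $Q=\binom bh$ symbols. Put $r=k-h$. We claim
that these numbers can be chosen so that $1\le h<k$ and
\begin{gather}
gb\le(1-\delta)d,\qquad gh\le(1-\delta)s,\qquad
g\ln Q\ge(1-\delta-o(1))B,\label{e:size}\\
Q\to\infty,\qquad\eps Q\to0,\qquad k\ln\ln Q=o(\ln\Lambda),\label{e:Q}\\
\min\Big\{\binom sr,\ \eps Q\binom dr\Big\}\ge\Lambda^{1-o(1)}.\label{e:room}
\end{gather}
Since $s\ln2\le B\le s\ell$, we have
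$\Lambda\le\frac2s\min\{\binom sk,\eps\binom dk\}\le(es/k)^k$. Hence
$s/k\to\infty$ by~\eqref{e:hyp}. Note also that $\binom nk\le n^h\binom nr$
for every $n$. Passing to a subsequence, assume that $s/d\to\sigma$.

If $\sigma=0$, take $h=1$, $b=\lfloor d/(s\ell)\rfloor$ and
$g=\lfloor(1-\delta)s\rfloor$. Then $\ell\to\infty$, $\ln Q=(1-o(1))\ell$ and
$\eps Q\le1/\ell$, which gives~\eqref{e:size} and~\eqref{e:Q}. The minimum
in~\eqref{e:room} is at least $\Lambda/(4\ell)=\Lambda^{1-o(1)}$.

If $\sigma>0$, then $\ln\Lambda=\omega(\ln d)$. Let $b\to\infty$ so slowly
that $\eps2^b\to0$ and $b(k+\ln d)=o(\ln\Lambda)$. As $\Lambda\le d^k$, this
forces $b=o(k)$. Take $h=\lfloor b\min\{s/d,1/2\}\rfloor$ and
$g=\lfloor(1-\delta)d/b\rfloor$. Both $(\ln Q)/b$ and $B/d$ tend to the binary
entropy of $\min\{\sigma,1/2\}$, which gives~\eqref{e:size} and~\eqref{e:Q}.
The minimum in~\eqref{e:room} is at least $\Lambda/d^h=\Lambda^{1-o(1)}$.

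\paragraph{Addresses.}
Define the constants $\gamma=(\delta/2)^{1/\delta}$,
$\theta'=(1-4\delta)\theta$ and $\kappa=\KL(\theta'\gamma\|\gamma)$, and set
\[
D=\Big\lfloor\frac{(1-\delta)\ln Q}\kappa\Big\rfloor,\qquad
J=\Big\lfloor\frac{(1-3\delta)\gamma}{(1+\delta)\eps Q}\Big\rfloor,\qquad
m=\Big\lfloor\frac\delta{2r}\min\{s,\ d/J^{1/r}\}\Big\rfloor .
\]
By~\eqref{e:Q}, $D$ and $J$ tend to infinity. Since $J\le1/(\eps Q)$ and
$\binom nr\le(en/r)^r$, inequality~\eqref{e:room} gives
$\min\{s,d/J^{1/r}\}^r\ge(r/e)^r\Lambda^{1-o(1)}$. With $r=o(\ln\Lambda)$
and~\eqref{e:Q}, this yields
\begin{equation}\label{e:m}
r\log m\ge(1-o(1))\log\Lambda\qquad\text{and}\qquad D=m^{o(1)}.
\end{equation}

Outside the blocks, form $r$ disjoint groups of items, each consisting of
$\lceil J^{1/r}\rceil$ \emph{pieces} of $m$ items. This takes at most
$\delta d$ items. A \emph{cell} is a choice of one piece from each group. Fix
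$J$ distinct cells. An address of a cell consists of one item from each of its
$r$ pieces. An address determines its cell, and the union of an address and a
symbol is a $k$-itemset.

\paragraph{The database.}
The secret $Z$ specifies, for each cell $c$ and symbol $v$, an ordered list
$Z_{c,v}$ of $D$ pairwise disjoint addresses of $c$. Let
\[
q=\Pr[\Bin(D,\gamma)\le\theta'\gamma D]\qquad\text{and}\qquad A_0=(1+\delta)Qq.
\]
Stirling's formula gives $q=e^{-(1+o(1))\kappa D}$, so $Qq\to\infty$. A random
row is built as follows.
\begin{enumerate}
\item Pick a uniformly random cell $c$. Include each of its $rm$ items
independently with probability $p=\gamma^{1/r}$. Each address of $c$ is then
\emph{present}, meaning contained in the row, with probability $\gamma$.
\item Call a symbol $v$ \emph{allowed} if at most $\theta'\gamma D$ addresses
in $Z_{c,v}$ are present. This has probability exactly $q$.
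\item In each block, let $A$ be the number of allowed symbols. If $A>A_0$, add
nothing from the block. Otherwise add at most one symbol, choosing each
allowed symbol with probability $1/A_0$.
\end{enumerate}
The row has at most $rm+gh\le s$ items. It contains a symbol only if that
symbol was added.

Call $(c,v)$ \emph{good} for $Z$ if, given that the row uses cell $c$, the
probability that $v$ is allowed and its block has $A>A_0$ is at most
$\delta q$.

\begin{lemma}\label{l:good}
For uniformly random $Z$, each $(c,v)$ is good with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Fix $c$, and take probabilities over both $Z$ and the row. We first show that
two distinct symbols $u,v$ are both allowed with probability at most
$(1+o(1))q^2$.

Reveal $Z_{c,v}$, and the set $\Gamma$ of its items that are missing from the
row. Then draw the addresses of $Z_{c,u}$ one at a time, and let $i$ be the
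number that meet $\Gamma$. Each does so with conditional probability at most
$|\Gamma|/(m-D)\le2|\Gamma|/m$. The other $D-i$ addresses are present
independently, each with probability at least $\gamma$. So $u$ is allowed with
probability at most
\[
\Pr[\Bin(D-i,\gamma)\le\theta'\gamma D]\le q(1-\gamma)^{-i}\le q2^i .
\]
Averaged over $Z_{c,u}$, this is at most
$q(1+2|\Gamma|/m)^D\le qe^{\lambda|\Gamma|}$, where $\lambda=2D/m$.

Now condition only on which addresses of $Z_{c,v}$ are present. This
determines whether $v$ is allowed. The addresses contribute independently to
$|\Gamma|$. Each contribution is stochastically at most $1+\Bin(r,1-p)$, as one
sees by conditioning on the first missing item. Since
$r(1-p)\le\ln(1/\gamma)$, the conditional mean of $e^{\lambda|\Gamma|}$ is at
most
\[
\exp\big(D\lambda+D(e^\lambda-1)\ln(1/\gamma)\big)=\exp(O(D^2/m))=1+o(1)
\]
by~\eqref{e:m}. This proves the bound for two symbols.

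In each block we thus have $\E A=Qq$ and
$\Var A\le Qq+o(Q^2q^2)=o(Q^2q^2)$. Whenever $A>A_0$, we have
$A\le\frac{1+\delta}{\delta^2Qq}(A-Qq)^2$. By symmetry among the symbols of the
block,
\[
\Pr[v\text{ allowed and }A>A_0]=\frac1Q\E[A\,\mathbf 1_{A>A_0}]
\le\frac{(1+\delta)\Var A}{\delta^2Q^2q}=o(q).
\]
Markov's inequality over $Z$ finishes the proof.
\end{proof}

\begin{lemma}\label{l:freq}
Let $a$ be an address of $c$, and consider a string that is correct for $Z$.
If $a\in Z_{c,v}$, the answer for $a\cup v$ is NO. If $(c,v)$ is good and
$|a\cap z|\le(1-\delta)r$ for all $z\in Z_{c,v}$, the answer is YES.
\end{lemma}

\begin{proof}
Only rows that use cell $c$ can contain $a$, so we condition on this cell. Then
\[
f_{a\cup v}=\frac\phi q\Pr[v\text{ allowed and }A\le A_0\mid a\text{ present}],
\qquad\text{where }\ \phi=\frac{\gamma q}{JA_0}=\frac{(1+o(1))\eps}{1-3\delta}.
\]
Suppose $a\in Z_{c,v}$. By symmetry among the $D$ addresses of the list,
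$\Pr[a\text{ present}\mid v\text{ allowed}]\le\theta'\gamma$. Hence
$\Pr[v\text{ allowed}\mid a\text{ present}]\le\theta'q$ and
$f_{a\cup v}\le\theta'\phi$. This is zero if $\theta=0$, and less than
$\theta\eps$ otherwise.

For the second claim, put $y_z=|a\cap z|/r\le1-\delta$ for $z\in Z_{c,v}$. These
addresses are disjoint, so $\sum_zy_z\le1$. Given that $a$ is present, they
are present independently with probabilities $\gamma^{1-y_z}$. Write the
indicator for $z$ as the OR of two independent bits, with means $\gamma$ and
$(\gamma^{1-y_z}-\gamma)/(1-\gamma)$. The second mean is convex in $y_z$,
vanishes at $0$, and is at most $\gamma^\delta=\delta/2$ at $1-\delta$. It is
therefore at most $\delta y_z$. So with probability at least $1-\delta$ all the
second bits vanish, and
\[
\Pr[v\text{ allowed}\mid a\text{ present}]\ge(1-\delta)q.
\]
Conditioning on $a$ being present amounts to adding its items in step~1, which
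can only shrink the set of allowed symbols. As $(c,v)$ is good,
$\Pr[v\text{ allowed and }A>A_0\mid a\text{ present}]\le\delta q$. Thus
$f_{a\cup v}\ge(1-2\delta)\phi>\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}]
There are $N=JgQ$ pairs $(c,v)$. By Lemma~\ref{l:good} and Markov's
inequality, at least half of all secrets have $(1-\delta)N$ or more good pairs.
Take a string that is correct for one such secret, and let $L_{c,v}$ be the set
of addresses $a$ of $c$ for which it answers NO on $a\cup v$. By
Lemma~\ref{l:freq}, at least $(1-\delta)N$ of these sets have size at most
$L=D2^rm^{\delta r}$.

Every secret for which this string is correct has $Z_{c,v}\subseteq L_{c,v}$
for all $(c,v)$. In a uniformly random secret, each successive address of a
list is uniform over at least $(m/2)^r$ choices. So the string is correct for
at most an $(L/(m/2)^r)^{(1-\delta)ND}$ fraction of the secrets. Such strings
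must cover half of the secrets. By~\eqref{e:size} and~\eqref{e:m},
\[
\Sp\ge(1-\delta)\,JgQD\,\big((1-\delta)r\log m-2r-\log D\big)-1
\ge(1-O(\delta)-o(1))\,\frac\gamma\kappa\cdot\frac B\eps\log\Lambda .
\]
Finally, $\kappa/\gamma\to I(\theta)$ as $\delta\to0$.
\end{proof}

\subsection{Sampling with corrections}

Both upper bounds apply the following test and then list its mistakes.

\begin{lemma}\label{l:test}
Let $X\sim\Bin(n,\rho f)$ with $0<\rho\le1$, and let $N=n\rho\eps\ge1$. Answer
YES if and only if $X>\tau N$. If $f\ge\eps$ or $f\le\theta\eps$, the answer is
wrong with probability $O(\min\{1,f/\eps\}\,e^{-NI(\tau)})$.
\end{lemma}

\begin{proof}
For $f\ge\eps$ this is the Chernoff bound $\Pr[X\le\tau N]\le e^{-NI(\tau)}$.
For $f=0$ the answer is always right. For $0<f\le\theta\eps$, let
$z=\tau/\theta>1$. Markov's inequality and convexity in $f$ give
\[
\Pr[X>\tau N]\le\frac{\E z^X-1}{z^{\tau N}-1}
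\le\frac{e^{N(z-1)f/\eps}-1}{z^{\tau N}-1}
\le\frac f{\theta\eps}\cdot\frac{e^{N(\tau-\theta)}}{(1-z^{-\tau})z^{\tau N}}.
\]
The definition of $\tau$ implies $\tau\ln z-(\tau-\theta)=I(\tau)$.
\end{proof}

A set of $t$ mistakes among $U$ queries has a prefix-free encoding of length
at most
\begin{equation}\label{e:list}
t\log(eU/t)+O(\log U).
\end{equation}
This bound is concave and increasing for $0\le t\le U$.

\begin{lemma}\label{l:sample}
Under~\eqref{e:hyp}, $\Sp\le\frac{1+o(1)}{I(\tau)}\cdot\frac B\eps\log\Lambda$.
\end{lemma}

\begin{proof}
Sample $n=\lceil(1+\delta)\ln\Lambda/(\eps I(\tau))\rceil$ rows independently,
store them in $\lceil nB\log e\rceil$ bits, and apply Lemma~\ref{l:test} with
$\rho=1$. Since $\sum_Tf_T\le\binom sk$, we have
$\sum_T\min\{1,f_T/\eps\}\le M$. So some sample makes only
$O(M\Lambda^{-1-\delta})=O(\frac B\eps\Lambda^{-\delta})$ mistakes. Also
$\binom dk/M\le\binom dk/\binom sk\le e^{k\ell}$ and $\ln\binom dk\le B$.
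By~\eqref{e:list}, listing the mistakes takes
\[
O\Big(\frac B\eps\Lambda^{-\delta}(\ln\Lambda+k\ell)+B\Big)
\]
bits. This is $o(B/\eps)$, because $k\ell\le(2\ell)^k=\Lambda^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $W=\frac B\eps\log\Lambda$. Given Lemmas~\ref{l:lower}
and~\ref{l:sample}, it remains to show that~\eqref{e:hyp} alone implies
$\Sp=\Omega(W)$. Suppose that $\Sp/W\to0$ along a subsequence. By
Lemma~\ref{l:lower}, $s=\Omega(d)$ along it. Restrict to rows with at most
$s'=\lceil\eta s\rceil$ items, where $\eta\to0$. The new parameters satisfy
$\Omega(\eta B)\le B'\le B$ and, when $s'\ge k$,
$\Lambda'\ge(\eta/e)^k\Lambda$. Recall that $s/k\to\infty$. So if $\eta\to0$
slowly enough, then $s'\ge k$, $\log\Lambda'\ge(1-o(1))\log\Lambda$,
condition~\eqref{e:hyp} holds for $s'$, and $\Sp/W=o(\eta)$. But $s'=o(d)$, so
Lemma~\ref{l:lower} gives $\Sp=\Omega(\eta W)$, a contradiction.
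\end{proof}

\subsection{A smaller sketch for pairs}

We now work in the setting of Theorem~\ref{thm:pairs}. A sampled entry costs
up to $\ln2$ nats. If we keep each occurrence of an item only with a small
probability $\rho$, the cost falls to about $\rho/e$, while we need $1/\rho$
times as many rows. This saves the factor we want, provided that only one
item of each pair is thinned. The items that are not thinned must be cheap for
another reason: the decoder will know that they are absent from many rows.

Let $\mu$ be the uniform measure on the rows, and let $X_v$ be the set of rows
containing $v$. Put $\beta=\eps^{1/8}$, and call a pair \emph{rare} if its
frequency is at most $\beta^4$.

\begin{lemma}\label{l:container}
There are a set $F$ of at most $3\beta d$ items, a set of at most $3d/\beta^3$
\emph{exceptional} pairs, and a set of rows $K_v$ for each item $v$, such that:
\begin{enumerate}
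\item[(a)] whether a row is in $K_v$ depends only on its items in $F$, by a
rule that can be written in $O(\beta^{-3}\log d)$ bits;
\item[(b)] $\mu(X_v\setminus K_v)\le2\beta$;
\item[(c)] $\mu(K_u)+\mu(K_v)\le1+\beta$ whenever $\{u,v\}$ is
\emph{ordinary}, meaning rare and not exceptional.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each item in $F$ independently with probability $\beta$. For each $v$,
start with $U_v=\emptyset$ and scan, in increasing order, the items $u$ for
which $\{u,v\}$ is rare. If $\mu(X_u\setminus U_v)>\beta^2$, mark $\{u,v\}$ as
exceptional, and if also $u\in F$, replace $U_v$ by $U_v\cup X_u$.

The set $U_v$ grows at most $\beta^{-2}$ times. Whether this scan marks
$\{u,v\}$ is independent of whether $u\in F$, so it marks at most $\beta^{-3}$
pairs in expectation. By Markov's inequality, some $F$ meets both size bounds.
At the end, $\mu(X_v\cap U_v)\le\beta^{-2}\beta^4=\beta^2$ for every $v$, and
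$\mu(X_v\setminus U_u)\le\beta^2$ for every ordinary pair $\{u,v\}$.

Start with $K_v$ equal to the complement of $U_v$. While some ordinary pair
$\{u,v\}$ has $\mu(K_v\setminus U_u)>\beta$, replace $K_v$ by $K_v\cap U_u$.
There are at most $1/\beta$ steps, which gives~(a). Each step discards a part of
$X_v$ of measure at most $\beta^2$, which gives~(b). For an ordinary pair,
$K_u\cap K_v\subseteq K_v\setminus U_u$ has measure at most $\beta$, which
gives~(c).
\end{proof}

The next lemma lets us pay for a random message by its relative entropy.

\begin{lemma}\label{l:cover}
Let $\pi$ be a distribution on messages, each of which determines an answer
for every pair. Suppose that for every database there is a distribution $P$ on
correct messages with $\KL(P\|\pi)\le R$. Then $\Sp\le R\log e+O(\log d)$.
\end{lemma}

\begin{proof}
By Jensen's inequality, the support of $P$ has $\pi$-measure
$\E_P[\pi/P]\ge e^{-R}$. So a list of $\lceil2d^2e^R\rceil$ independent draws
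from $\pi$ contains no correct message with probability at most $e^{-2d^2}$.
Correctness depends only on which pairs require YES and which require NO, and
there are at most $3^{d^2}$ such patterns. Hence one list works for all
databases. The sketch is an index into that list.
\end{proof}

For $0<\rho\le1$ define, with $0^0=1$,
\[
y=\rho(1-\rho)^{(1-\rho)/\rho},\qquad w(\rho)=\frac y{1+y},\qquad
C(\rho)=\ln(1+y).
\]
Substitution shows that $\KL(0\|w(\rho))=\KL(\rho\|w(\rho))=C(\rho)$. This is
the capacity of the Z-channel, and it will be the cost of a thinned entry.
Note that $C(1)=\ln2$.

\begin{lemma}\label{l:z}
For $0<\rho<1$, we have $\big(1-\frac\rho{e\ln2}\big)C(\rho)\le\frac\rho e$.
\end{lemma}

\begin{proof}
Expanding the logarithm gives
\[
\ln\frac{ey}\rho=\sum_{i\ge1}\frac{\rho^i}{i(i+1)}\le\frac{\rho+\rho^2}2
\le-\ln\Big(1-\frac{2\rho}3\Big).
\]
The last step follows by comparing derivatives, since
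$(\frac12+\rho)(\frac32-\rho)\le1$. Thus $1/y\ge e/\rho-2e/3$. For $0<y\le1$
we have $\ln(1+y)\le y/\sqrt{1+y}$ and $\sqrt{1+y}\ge1+(\sqrt2-1)y$. Therefore
\[
\frac1{C(\rho)}\ge\frac1y+\sqrt2-1\ge\frac e\rho-1.4\ge\frac e\rho-\frac1{\ln2},
\]
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Only the upper bound remains. Write $W=\frac d\eps\log(\eps d)$. We build a
random message in three parts and apply Lemma~\ref{l:cover}.

\emph{Header.} Apply Lemma~\ref{l:container}. Let $\alpha_v$ be the point of
$[\delta,1-\delta]$ nearest to $\beta\lfloor\mu(K_v)/\beta\rfloor-\beta$.
Projection onto this interval is monotone and commutes with $x\mapsto1-x$. So
once $\beta\le\delta^2$,
\begin{equation}\label{e:alpha}
\mu(K_v)\le(1+2\delta)\alpha_v\ \text{ for all }v,\qquad
\alpha_u+\alpha_v\le1\ \text{ for ordinary }\{u,v\}.
\end{equation}
The header holds $F$, the rules for the $K_v$, the numbers $\alpha_v$, and the
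exceptional pairs with correct answers for them. It also holds a sample of
$O(\beta^{-4}\log d)$ rows in which every pair that is not rare has frequency
at least $\frac34\beta^4$, and no pair with $f_T<\eps$ does. Such a sample
exists by Chernoff and union bounds. The decoder answers YES on pairs that
reach this level, so every pair left undecided by the header is ordinary. The
header has $O(\eps^{-1/2}d\log d)$ bits. This is $o(W)$, because
$\log d=\log(\eps d)+\log(1/\eps)$.

\emph{Thinned sample.} Let
$n=\lceil(1+\delta)\ln(\eps d)/(\eps I(\tau))\rceil$, and for each $v$ set
\[
t_v=(e\ln2)\min\{\alpha_v,1-\alpha_v\}\in[\delta,1),\qquad
n_v=\lceil n/t_v\rceil,\qquad
\rho_v=\begin{cases}1&\text{if }\alpha_v\le1/2,\\ t_v&\text{otherwise.}\end{cases}
\]
Draw $\lceil n/\delta\rceil$ independent rows $x_1,x_2,\dots$ and record each
$x_i\cap F$. For each $v$ and $i\le n_v$, also record a bit $Y_{iv}$. Given the
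rows, these bits are independent, with mean $\rho_v$ if $v\in x_i$ and mean $0$
otherwise.

Consider an ordinary pair with $\alpha_u\le\alpha_v$. By~\eqref{e:alpha},
$\alpha_u\le\min\{\alpha_v,1-\alpha_v\}$, so $\rho_u=1$ and $n_u\ge n_v$. The
decoder can therefore compute
\[
\sum_{i\le n_v}Y_{iu}Y_{iv}\sim\Bin(n_v,\rho_vf_{\{u,v\}})
\]
and apply Lemma~\ref{l:test}. Since $n_v\rho_v\ge n$, it errs with probability
$O((\eps d)^{-1-\delta})$.

\emph{Corrections.} The last part lists the pairs answered wrongly, which
makes the message always correct. By~\eqref{e:list} and concavity, its expected
length is $O(d^2(\eps d)^{-1-\delta}\log(\eps d)+\log d)=o(W)$.

We now define $\pi$, without reference to the database. The header is a
uniformly random string, and the sets $x_i\cap F$ are uniformly random subsets
of $F$. Together they determine whether $x_i\in K_v$. Given them, the bits
$Y_{iv}$ are independent, with mean $w(\rho_v)$ if $x_i\in K_v$ and mean $\beta$
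otherwise. A correction list whose encoding has $t$ bits receives probability
$2^{-t}$. Any leftover probability, including that of malformed headers, goes
to an arbitrary extra message.

We bound the relative entropy by the chain rule. The header and the
corrections each contribute $o(W)$. The sets $x_i\cap F$ contribute at most
$3\beta d\lceil n/\delta\rceil=o(W)$. By convexity, the contribution of the bits
can only grow if we condition on the whole rows $x_i$, and it then splits into
one term per bit. If $x_i\in K_v$, the term for $Y_{iv}$ is exactly
$C(\rho_v)$. If $x_i\notin K_v$, it is at most $2\beta$ when $v\notin x_i$ and
at most $\ln(1/\beta)$ when $v\in x_i$. The last case has probability at most
$2\beta$, by Lemma~\ref{l:container}(b). So by~\eqref{e:alpha} the expected term
is at most
\[
(1+2\delta)\,\alpha_vC(\rho_v)+O(\beta\ln(1/\beta)).
\]
For every $v$ we have $\alpha_vC(\rho_v)\le t_v/e$. This is an equality when
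$\alpha_v\le1/2$, and it is Lemma~\ref{l:z} when $\alpha_v>1/2$. The total
relative entropy is thus at most
\[
\sum_{v}n_v\Big((1+2\delta)\frac{t_v}e+o(1)\Big)+o(W)
=(1+2\delta+o(1))\frac{dn}e .
\]
Lemma~\ref{l:cover} now gives $\Sp\le(1+O(\delta)+o(1))\,W/(eI(\tau))$, and we
let $\delta\to0$. For $\theta=1/2$, the constant $1/(eI(\tau))$ equals
$8.548\ldots$.
\end{proof}

\end{document}
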